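# The Iteration Count and the Critical Sampling Ratio of the Kaczmarz Method with Simple Random Sampling on Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy Kaczmarz method projects each iterate onto the most distant hyperplane of a linear system. In [Y. Jiang, G. Wu, L. Jiang, arXiv:2011.14693], the search is restricted to a simple random sample containing a fraction $\eta$ of the rows, and experiments show that few iterations are lost. However, the available bounds neither determine the speed of the greedy method nor say how large the sample must be. We answer both questions for $m\times n$ Gaussian systems with $m/n\to\infty$ and a fixed tolerance $tol$. First, the greedy method needs $n\log(1/tol)/(L^2+o(1))$ iterations, where
$$L^2=2\log(m/n)+3\log\big(2\log(m/n)\big)-\log(2\pi)+o(1).$$
Second, the critical sampling ratio is $L^4/n$. If $\eta n/L^4\to\kappa$, then $L^2$ is replaced by $L^2-\Psi(\kappa)$, where $\Psi$ is given by an ordinary differential equation and vanishes only at $\kappa=\infty$. Third, no method that combines rows of the matrix can save more than a fraction $O(1/\log(m/n))$ of these steps, even if it chooses its rows with hindsight. The formulas agree to within two percent with the counts that Jiang, Wu and Jiang report for their largest Gaussian system.

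## 1. Introduction

Consider a consistent linear system
$$A\mathbf x=\mathbf b,\qquad A\in\mathbb R^{m\times n},\quad m\gg n. \tag{1.1}$$
At step $l$, the Kaczmarz method [1] chooses a working row $A_{(i_l)}$ and sets
$$\mathbf x_{l+1}=\mathbf x_l+\frac{\mathbf b_{(i_l)}-A_{(i_l)}\mathbf x_l}{\|A_{(i_l)}\|^2}\,A_{(i_l)}^T. \tag{1.2}$$

Much of the literature concerns the choice of $i_l$. Strohmer and Vershynin [2] draw it at random, and the relaxation method of Motzkin and Schoenberg [3] takes the most distant hyperplane. Bai and Wu [4, 5] and Steinerberger [6] favor large residuals at random. De Loera, Haddock and Needell [7] take the best row in a random sample. Jiang, Wu and Jiang [8] arrive at the greedy rule and its sampled version from a probabilistic point of view. They argue from the law of large numbers that a small fraction of the rows should serve almost as well as all of them.

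However, the gain from greedy selection has not been determined even for Gaussian matrices, which are the standard test problem. The one-step bound of Nutini et al. [9], combined with Gluskin's estimate for random polytopes [10], guarantees a gain of order $\log(m/n)$. Haddock and Needell [11] conjecture a gain of order $\log m$, and Haddock and Ma [12] give related estimates for samples. The Gaussian estimates in [11, 12] assume that many rows are independent of the iterate. A similar assumption underlies the order statistics model of matching pursuit in [13]. The recent analyses [14, 15] concern random and cyclic selection.

The difficulty is that a greedy step also learns something about every row that it inspects and rejects. In this paper we keep track of that information. The residuals of the unselected rows diffuse as the iterate moves, while the method keeps removing the largest of them. The balance produces a thin layer of about $n/L^4$ rows whose residuals are almost maximal. The position of the layer gives the iteration count, and a sample is as good as a full scan once it contains many rows from the layer.

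Several ingredients come from elsewhere. The counting argument in Lemma 3.4 is familiar from sparse approximation [16, 17], where successive greedy encoders are known to be optimal to leading order in related models [17, 18]. Lemma 3.7 adapts the local analysis of Pickands [19]. Free boundaries created by removing extreme particles also occur in branching particle systems [20].

Section 2 recalls the two methods. Section 3 states and proves the main theorem. Section 4 compares the methods with the best possible choice of rows and treats smaller tolerances. Section 5 compares the formulas with published experiments, and Section 6 concludes.

## 2. The greedy Kaczmarz method and its sampled version

All norms are Euclidean or spectral unless marked otherwise, and $\eta m$ is an integer.

**Algorithm 1. The Kaczmarz method with simple random sampling (PRKS)** [7, 8]

**Input:** $A$, $\mathbf b$, $\mathbf x_0$ and a sampling ratio $0<\eta\le1$.

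1. For $l=0,1,\ldots$ do
2. Draw a uniformly random set $\Omega_l$ of $\eta m$ rows, independently of everything else.
3. Choose $i_l\in\Omega_l$ to maximize $|\mathbf b_{(i)}-A_{(i)}\mathbf x_l|/\|A_{(i)}\|$.
4. Compute $\mathbf x_{l+1}$ from (1.2).

The case $\eta=1$ is the greedy method, called PRK in [8]. That paper also screens each sample by a Z-test on the row norms. We omit the test, since Steps 3 and 4 do not depend on the scaling of the equations. For $0<tol<1$, the iteration count is
$$\mathrm{IT}=\min\{l:\ \|\mathbf x_l-\mathbf x\|^2\le tol\,\|\mathbf x_0-\mathbf x\|^2\}.$$

**Theorem 2.1** [5, 8]. *Let $A$ have full column rank and let $\eta=1$. For $l\ge1$,*
$$\|\mathbf x_{l+1}-\mathbf x\|^2\le\Big(1-\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2-\min_i\|A_{(i)}\|^2}\Big)\|\mathbf x_l-\mathbf x\|^2 .$$

In [8] this bound is refined over two steps. It is then extended to $\eta<1$, on the assumption that sample means are close to population means. For a tall Gaussian matrix, all these bounds give the factor $1-(1+o(1))/n$ per step, which is the rate of purely random selection. They therefore cannot measure the effect of $\eta$.

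## 3. The iteration count on Gaussian systems

From now on we make the following assumption, which covers Gaussian matrices and any rescaling of their rows.

**Assumption A.** The normalized rows $a_i=A_{(i)}^T/\|A_{(i)}\|$ are independent and have the uniform distribution $\sigma$ on the unit sphere. The vectors $\mathbf x$ and $\mathbf x_0\ne\mathbf x$ do not depend on $A$. We let $n\to\infty$, with $m/n\to\infty$ and $m\le n^{O(1)}$.

Let $L$ be the large root of
$$\frac mn\,L^3e^{-L^2/2}=\sqrt{2\pi}. \tag{3.1}$$
Taking logarithms gives the expansion of $L^2$ stated in the abstract.

### 3.1. The cost of sampling and the main theorem

For $0<\kappa<\infty$, consider the problem
$$U''+U'=2(1-e^{-\kappa U}),\qquad U>0,\qquad U(+\infty)=0,\qquad \lim_{z\to-\infty}e^zU(z)=2. \tag{3.2}$$

**Lemma 3.1.** *Problem (3.2) has a unique solution $U_\kappa$, and this solution is decreasing. Let $Y_\kappa$ be a random variable with*
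$$\mathbb P(Y_\kappa>z)=F_\kappa(z):=1-e^{-\kappa U_\kappa(z)},$$
*and put $\Psi(\kappa)=-2\,\mathbb EY_\kappa$. Then $\Psi$ is positive and nonincreasing. With $\gamma_E$ denoting Euler's constant,*
$$\Psi(\kappa)=O(1/\kappa)\quad(\kappa\to\infty),\qquad \Psi(\kappa)=-2\log(2\kappa)-2\gamma_E+o(1)\quad(\kappa\to0). \tag{3.3}$$

*Proof.* The origin is a saddle point of the equation, with stable eigenvalue less than $-1$. Hence, up to translation, there is exactly one solution that tends to zero through positive values. It is global because the nonlinearity is Lipschitz for $U\ge0$.

Write $F=1-e^{-\kappa U}$. We have $(e^zU')'=2e^zF$ and $e^zU'\to0$ at $+\infty$, so $U'<0$ and $U>0$ everywhere. Also $e^zU\to2\int e^yF(y)\,dy$ at $-\infty$. The last condition in (3.2) thus fixes the translation and says that $\mathbb Ee^{Y_\kappa}=1$. Jensen's inequality gives $\Psi>0$. Two integrations give
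$$U_\kappa(z)=2e^{-z}-2\int F_\kappa(y)\min(1,e^{y-z})\,dy. \tag{3.4}$$

Let $\kappa<\kappa'$ and $V=U_\kappa-U_{\kappa'}$. By (3.4), $V\to\Psi(\kappa)-\Psi(\kappa')$ and $e^zV'\to0$ at $-\infty$. Moreover $(e^zV')'<0$ wherever $V\le0$. A negative limit at $-\infty$ would make $V$ negative and decreasing on the whole line, which contradicts $V(+\infty)=0$. So $\Psi$ is nonincreasing.

We can write $Y_\kappa=U_\kappa^{-1}(E/\kappa)$ with $E$ standard exponential. Multiplying $U''\ge2F$ by $-U'$ and integrating gives $U'^2\ge4(\kappa U-1+e^{-\kappa U})/\kappa$. Hence $|dY_\kappa/dE|\le C\kappa^{-1/2}(1+1/E)$, and
$$\Psi=2\log\mathbb Ee^{Y_\kappa-\mathbb EY_\kappa}=O(1/\kappa).$$

Finally, (3.4) and $F_\kappa\le\min(1,2\kappa e^{-z})$ give
$$0\le e^{-y}-\kappa U_\kappa(y+\log2\kappa)\le\kappa(4+2|y|).$$
As $\kappa\to0$, the variable $Y_\kappa-\log2\kappa$ therefore converges to the Gumbel law, with uniformly exponential tails. That law has mean $\gamma_E$. ∎

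For $\kappa=\infty$ we put $Y_\infty=0$, $\Psi(\infty)=0$, $F_\infty=\mathbf 1_{z<0}$ and $U_\infty=2(e^{-z}-1+z)\mathbf 1_{z<0}$. Then (3.4) still holds.

**Theorem 3.2.** *Suppose that Assumption A holds and that $\kappa_n:=\eta n/L^4\to\kappa\in(0,\infty]$. For every fixed $tol\in(0,1)$, Algorithm 1 satisfies*
$$\mathrm{IT}=\frac{n\log(1/tol)}{L^2-\Psi(\kappa)+o_P(1)}, \tag{3.5}$$
*where $o_P(1)$ tends to zero in probability.*

**Remark 3.1.** The greedy method has $\kappa=\infty$. So does every fixed ratio $\eta>0$, which confirms the claim of [8] in this model. In fact a sample of size $\omega(m/n)\log^2(m/n)$ is enough for any $\omega\to\infty$, whereas constant $\omega$ leaves a positive loss $\Psi$. The search can thus be made $n^{1-o(1)}$ times cheaper without changing (3.5).

**Remark 3.2.** Random selection needs about $n\log(1/tol)$ steps, so the gain of the greedy rule is $L^2\sim2\log(m/n)$. The first step gains about $2\log m$, but that gain does not last. If $m=n^{1+o(1)}$, the gain over the whole run is $o(\log m)$.

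### 3.2. The rows that have not been selected

Put $e_l=\mathbf x_l-\mathbf x$, scaled so that $\|e_0\|=1$. Let $\hat e_l=e_l/\|e_l\|$ and $s_l=-\log\|e_l\|^2$. For a unit vector $a$, define
$$g_l(a)=\sqrt n\,\langle a,\hat e_l\rangle,\qquad Z_l(a)=\tfrac12\big(g_l(a)^2-L^2\big).$$
We call $Z_l(a)$ the *level* of $a$. For the working row we write $g_l=g_l(a_{i_l})$ and $Y_l=Z_l(a_{i_l})$. Then
$$s_{l+1}-s_l=-\log(1-g_l^2/n),\qquad g_l^2=L^2+2Y_l. \tag{3.6}$$

We run the method for a deterministic number $k$ of steps, where $kL^2/n\to T\in(0,\infty)$. Our aim is to find the average of the $Y_l$. Put
$$N=n/L^4,\qquad B=\lceil3\log L\rceil,\qquad \delta=\sqrt B/L,$$
so that $k\asymp NL^2$ and $\eta=\kappa_n/N$. Constants $c,C>0$ may depend on $T$ and $\kappa$. The abbreviation w.h.p. means with probability tending to one.

The density of $g_l(a)$ under $\sigma$ is proportional to $(1-g^2/n)^{(n-3)/2}$. Hence (3.1) gives
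$$\frac mN\,\sigma(Z_l>z)=(2+o(1))e^{-z}\qquad\text{uniformly for }|z|\le L. \tag{3.7}$$
The same formula holds for $m/N$ times the density of $Z_l$.

Let $\mathcal G_l$ be generated by $\Omega_t,i_t,a_{i_t}$ for $t<l$. A row is *used* at step $l$ if it was selected earlier. A step is *fresh* if it selects an unused row, and it is a *repeat* otherwise. The history constrains an unused row $a_j$ only to lie in
$$C_{j,l}=\{a:\ Z_t(a)\le Y_t\text{ for all }t<l\text{ with }j\in\Omega_t\}.$$
Thus, given $\mathcal G_l$, the unused rows are independent and uniform on these sets.

To describe the sets, we use *test rows* $(j,a)$, where $1\le j\le m$ and $a$ is any unit vector. We give them the measure $\mu=N^{-1}(\text{counting measure}\otimes\sigma)$. A test row is *removed at step $l$*, at level $Z_l(a)$, if
$$j\in\Omega_l,\qquad j\notin\{i_0,\ldots,i_l\},\qquad a\in C_{j,l},\qquad Z_l(a)>Y_l.$$
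Let $D_l(z)$ be $N$ times the mass removed at step $l$ at levels above $z$, and put
$$U_l(z)=\mu(\text{not removed before step }l,\ Z_l>z).$$

Let $w_j(z)=\mathbb P(Z_l(a_j)>z\mid\mathcal G_l)$ for unused $j$, and $w_j=0$ for used $j$. In the first case $w_j(z)\ge\sigma(C_{j,l}\cap\{Z_l>z\})$. At most $k=o(m)$ rows are used. Maclaurin's inequality therefore gives, for $|z|\le L$,
$$\mathbb P(Y_l\le z\mid\mathcal G_l)\le e^{-\eta\sum_jw_j(z)}\le\exp\big(-\kappa_n[U_l(z)-o(e^{-z})]\big). \tag{3.8}$$

Let $Y_l'$ be the second largest level in the sample. Put $p_l=\sigma(C_{i_l,l}\cap\{Z_l\le Y_l'\})$ at a fresh step, and $p_l=0$ at a repeat. Then
$$\mathbb E[D_l(z)\mid\mathcal G_l]=\mathbb E[p_l\mathbf 1_{Y_l>z}\mid\mathcal G_l]. \tag{3.9}$$
To see this, fix the sample, an unused row $j$ in it, and the largest level $y$ among the other sampled rows. Row $j$ contributes the same amount to both sides, namely
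$$\frac{\sigma(C_{j,l}\cap\{Z_l\le y\})\ \sigma(C_{j,l}\cap\{Z_l>\max(y,z)\})}{\sigma(C_{j,l})}.$$

We call a step *low* if $Y'_l\le-B$. We call a row *bad* if it is sampled at some low step.

**Lemma 3.3.** *The following statements hold w.h.p.*

*(i) Take any interval of steps and any $z\in n^{-1}\mathbb Z$. For each of $\mathbf 1_{Y_l>z}$, $p_l\mathbf 1_{Y_l>z}$ and $D_l(z)$, the sum over the interval is within $n^{2/3}$ of the sum of the conditional expectations given $\mathcal G_l$.*

*(ii) There are at most $kL^{-10}$ low steps and at most $kL^{-10}$ bad rows.*

*Proof.* Put $w(z)=\sum_{j\in\Omega_l}w_j(z)$. Then $D_l(z)\le w(Y_l)$ and $\mathbb P(Y_l\le y\mid\mathcal G_l,\Omega_l)\le e^{-w(y)}$. So $D_l(z)$ is conditionally dominated by a standard exponential variable. All levels lie in $[-n,n]$. Part (i) now follows from Bernstein's martingale inequality and a union bound over $O(n^4)$ choices.

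By (i) and (3.9), the total removed mass is w.h.p. at most $2k/N=O(L^2)$. As long as this bound holds, (3.7) gives $U_l(-B)\ge1.5e^B$. At a low step, all sampled rows but one have level at most $-B$. The argument for (3.8) bounds the conditional probability of this event by $\eta m\,e^{-\kappa_nL^3}$.

Stop the run when the removed mass exceeds $2k/N$. Since $\eta m\le C\kappa_nLe^{L^2/2}$, both numbers in (ii) then have expectation at most $k(\eta m)^2e^{-\kappa_nL^3}\le ke^{-cL^3}$. Markov's inequality completes the proof. ∎

In particular, w.h.p.,
$$\sum_{l<k}(L^2-g_l^2)_+\le3kB,\qquad ns_k\ge k(L^2-3B). \tag{3.10}$$

### 3.3. The rows that have been selected

A union bound over all sets of $k$ rows is too weak to show that the selected rows are nearly orthogonal. However, few sets allow as much progress as (3.10), and a union bound over these sets is enough. For a set $S$ of rows, put
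$$s(S)=-\log\operatorname{dist}^2\big(e_0,\operatorname{span}\{a_i:i\in S\}\big).$$

**Lemma 3.4.** *W.h.p., every set $S$ with $|S|\le k$ satisfies*
$$ns(S)\le|S|L^2+Ck. \tag{3.11}$$
*If in addition $ns(S)\ge k(L^2-3B)$, then the Gram matrix of $S$ has the form $\mathrm{Id}+H'+\Delta$. Here $\|\Delta\|_F\le C\delta$, and every principal submatrix of $H'$ of order $q$ has norm at most $C\sqrt{q\log(ek/q)/n}$.*

*Proof.* Fix $S$ with $|S|=d$. The tail bound for a random projection [21, Lemma 2.2] gives
$$\mathbb P(s(S)\ge s)\le(en/d)^{d/2}e^{-s(n-d)/2}.$$
For bounded $s$, the expected number of sets of size $d$ with $s(S)\ge s$ is therefore, by (3.1), at most
$$\Big(\frac{Cn}{dL^2}\Big)^{3d/2}e^{dL^2/2-s(n-d)/2}\le\exp\Big(\frac{dL^2-ns}2+Ck\Big).$$
This proves (3.11). It also shows that the expected number of sets satisfying the additional condition is at most $e^{CkB}$.

For $q+t\le n$, the Gram matrix of $q$ independent uniform unit vectors is within $C\sqrt{(q+t)/n}$ of the identity with probability at least $1-2e^{-t}$ [22, Theorem 5.58]. By a union bound over subsets, a $d$-tuple of unit vectors has the required form with $\Delta=0$ with probability at least $1/2$.

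By concentration on a product of spheres [23], the Frobenius distance from a random tuple to this set of tuples exceeds $t$ with probability at most $2e^{-cnt^2}$. Taking $t=C'\delta$, we see that the decomposition fails for a fixed $S$ with probability at most $2e^{-cC'^2kB}$.

By rotation invariance, the Gram matrix of $S$ is independent of $s(S)$. So we may multiply this probability by $e^{CkB}$, and the product tends to zero when $C'$ is large. ∎

From now on, $S$ is the set of rows selected in the $k$ steps, and $R=k-|S|$ is the number of repeats. Since $s_k\le s(S)$, (3.10) and (3.11) give w.h.p.
$$s_k\le C,\qquad R\le\frac{CkB}{L^2},\qquad \sum_{l<k}|g_l^2-L^2|+\sum_{\rm repeats}g_l^2\le CkB. \tag{3.12}$$

For a repeat $l$ and an integer $h\ge1$, put $t(l,h)=\max(l-h,\,l^-+1)$. Here $l^-$ is the previous step at which row $i_l$ was selected.

**Lemma 3.5.** *W.h.p., for all $t,l\le k$ and all $1\le h\le LN$,*
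$$\big|\langle\hat e_t,\hat e_l\rangle-e^{-|s_l-s_t|/2}\big|\le C\delta|s_l-s_t|, \tag{3.13}$$
$$\sum_{i\text{ used at step }l}g_l(a_i)^2\le CkB, \tag{3.14}$$
$$\sum_{{\rm repeats}\ l}\big(g_l-g_{t(l,h)}(a_{i_l})\big)^2\le CkB/L. \tag{3.15}$$

*Proof.* The argument is deterministic on the event that (3.12) and the decomposition in Lemma 3.4 hold. Put $H=H'+\Delta$, so that $\|H\|\le C\delta$. Let $r_l=(\langle a_i,e_l\rangle)_{i\in S}$ and $c_l=\langle a_{i_l},e_l\rangle$.

For an interval of steps $I=[t,l)$, let $y_I\in\mathbb R^S$ have as its $i$th entry the sum of the $c_p$ with $p\in I$ and $i_p=i$. Put $E_I=\sum_{p\in I}c_p^2$. Then
$$E_I=\|e_t\|^2-\|e_l\|^2,\qquad r_t-r_l=y_I+Hy_I.$$
Let $M=\max_I\|y_I\|^2/E_I$.

*A dyadic estimate.* Consider a family of pairs $(i,I')$, where $I'\subsetneq I$ is an interval of length at most $h\le k$. Suppose that intervals paired with the same row are disjoint, and that each interior point of $I$ is an end of at most three intervals. We claim that
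$$\sum_{(i,I')}(H'y_{I'})_i^2\le CME_I\,\frac{h\log(ek/h)}n. \tag{3.16}$$

Bisect $I$ repeatedly, as in the Rademacher–Menshov argument. Each $I'$ is the union of the maximal pieces that it contains, with at most two pieces from each generation. A piece $Q$ occurs only if an end of $I'$ lies inside the parent of $Q$. So $Q$ occurs for at most $6|Q|$ pairs, and their rows are distinct. As $y_Q$ has at most $|Q|$ nonzero entries, the sum of $(H'y_Q)_i^2$ over these pairs is at most $CME_Q|Q|\log(ek/|Q|)/n$. Summing within each generation, and applying Minkowski's inequality across generations, proves (3.16).

*Proof of (3.13) and (3.14).* Let $S_I$ be the set of rows selected in $I$. Let $f_I$ record, for each such row, the value $c_p$ at its first selection in $I$.

The residual of a row vanishes just after the row is selected. Hence, for $i\in S_I$, we have $r_{l,i}=-(Hy_{I'})_i$, where $I'$ is the part of $I$ after the last selection of $i$. Likewise $r_{t,i}-f_{I,i}=(Hy_{I'})_i$, where $I'$ is now the part before the first selection. Apply (3.16) to $H'$, and the Cauchy–Schwarz inequality to each row of $\Delta$. This gives
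$$\|r_l|_{S_I}\|+\|r_t|_{S_I}-f_I\|\le C\delta\sqrt{ME_I},\qquad\text{and so}\qquad\|y_I-f_I\|\le C\delta\sqrt{ME_I}. \tag{3.17}$$
Since $\|f_I\|^2\le E_I$, we get $\sqrt M\le1+C\delta\sqrt M$. Thus $M\le2$, and
$$\langle e_t,e_l\rangle-\|e_l\|^2=\langle y_I,r_l\rangle=O(\delta E_I).$$
Dividing by $\|e_t\|\|e_l\|$ proves (3.13). Taking $t=0$ in (3.17) proves (3.14).

*Proof of (3.15).* For each repeat $l$, take the pair $(i_l,I')$ with $I'=[t(l,h),l)$. The residual of that row changes by $-(Hy_{I'})_{i_l}$ over $I'$. By (3.16) with $I=[0,k)$, the matrix $H'$ contributes at most $CB/L^3$ to the sum of the squared changes.

To treat $\Delta$, write $y_{I'}=y'+y''$, where $y'$ collects the fresh steps. For a fixed row, the vectors $y'$ have disjoint supports, and (3.12) gives $\|y'\|^2\le E_{I'}\le C/L$. By (3.17) and (3.12), the vectors $y''$ belonging to that row satisfy
$$\sum\|y''\|^2\le C\delta^2+2\sum_{\rm repeats}c_p^2\le C\delta^2.$$
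So $\Delta$ contributes at most $C\|\Delta\|_F^2(1/L+\delta^2)\le CB/L^3$.

Multiplying by $n$ gives the bound $CkB/L$. Finally, $\|e_l\|$ is bounded below and changes by a factor $1+O(1/L)$ over $I'$. Normalizing the residuals therefore adds only $CL^{-2}\sum_{\rm repeats}g_l^2\le CkB/L^2$. ∎

The estimate (3.12) alone would allow the repeats to affect the constant in (3.5). We now rule this out. The reason is that a used row with a large residual is soon sampled.

**Lemma 3.6.** *W.h.p., $\sum_{\rm repeats}|Y_l|\le CkB^2/\sqrt L=o(k)$.*

*Proof.* Put $\psi(g)=(|g|-L)_+^2$, and let $\Phi_l$ be the sum of $\psi(g_l(a_i))$ over the rows used at step $l$.

Suppose that (3.14) holds at step $l$. For $v\ge0$, let $X$ be the number of used rows with $\psi(g_l(a_i))>v$. Then $X\le CNB$. The sample contains one of these rows with probability at least $1-e^{-\eta X}\ge cX/(NB)$, and in that case $\psi(g_l)>v$. Integrating over $v$ gives
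$$\mathbb E\big[\min(\psi(g_l),CkB)\mid\mathcal G_l\big]\ge\frac{c\,\Phi_l}{NB}.$$
By (3.12), w.h.p. $\sum_l\psi(g_l)\le CkB$. Stop when this sum exceeds $CkB$, take expectations, and apply Markov's inequality. We obtain $\sum_l\Phi_l\le NkB^3$ w.h.p.

Next,
$$\sum_{1\le h\le LN}\ \sum_{{\rm repeats}\ l}\psi\big(g_{t(l,h)}(a_{i_l})\big)\le\sum_t\Phi_t.$$
Indeed, the terms with $t(l,h)=l^-+1$ vanish, and every other pair consisting of a row and a time occurs at most once. Hence the inner sum is at most $2kB^3/L$ for some $h$. Together with (3.15), this gives $\sum_{\rm repeats}\psi(g_l)\le CkB^3/L$. Therefore
$$\sum_{\rm repeats}(g_l^2-L^2)_+\le2L\Big(R\sum_{\rm repeats}\psi(g_l)\Big)^{1/2}+\sum_{\rm repeats}\psi(g_l)\le\frac{CkB^2}{\sqrt L}.$$
By Lemma 3.3(ii), the negative parts add up to at most $2BR+kL^{-8}$. ∎

### 3.4. The level of a test row

We measure time by $u_l=L^2s_l$. One unit of this time corresponds to about $N$ steps. Let $W$ be a two-sided standard Brownian motion, and let $\varepsilon_J$ denote quantities that tend to zero as $J\to\infty$.

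**Lemma 3.7.** *Fix a path $(\hat e_l,s_l)$ that satisfies (3.13) and $s_l\le C$. The following statements hold uniformly over such paths and over $l$.*

*(a) For $z\ge0$, $\mu(\max_tZ_t>z)\le CL^2e^{-z/2}$. Also $\sigma(\max_tZ_t>-B)\to0$.*

*(b) Condition on $Z_l=w$, where $|w|\le B$. With probability at least $1-\varepsilon_J-o(1)$, we have $Z_t\le w-c|u_t-u_l|$ whenever $|u_t-u_l|\ge J$.*

*(c) Fix $J$, and condition on $Z_l=w$ with $w$ bounded. There is a coupling in which, uniformly for $|u_t-u_l|\le J$,*
$$Z_t=w+W(u_t-u_l)-\tfrac12|u_t-u_l|+o_P(1).$$

*(d) Fix $J$ and $z$, and consider the paths $(Z_t)$ on $|u_t-u_l|\le J$ that exceed $z$ somewhere. They have bounded $\mu$-mass. Outside a set of arbitrarily small mass, they are uniformly bounded and asymptotically equicontinuous in $u$.*

*Proof.* A standard Gaussian vector is a uniform unit vector times an independent length, and that length exceeds $\sqrt n$ with probability at least $c$. So in (a) we may replace $\sqrt n\,a$ by a Gaussian vector, at the cost of a constant factor. By (3.13), $\langle\hat e_t,\hat e_l\rangle\ge e^{-|s_t-s_l|}$. Slepian's inequality thus reduces (a) to an Ornstein–Uhlenbeck process on a bounded interval. Its maximum exceeds $g\ge1$ with probability at most $Cge^{-g^2/2}$ [19]. Now (a) follows from (3.1).

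For the other parts, condition on $g_l(a)=g$, where $g\ge0$ by symmetry. Then
$$g_t(a)=\rho_tg+\vartheta X_t/L,\qquad\rho_t=\langle\hat e_t,\hat e_l\rangle,\qquad X_t=L\langle\xi,\hat e_t\rangle.$$
Here $\xi$ is a standard Gaussian vector in $\hat e_l^\perp$, and $\vartheta=\sqrt{n-g^2}/\|\xi\|$. The event $\vartheta>2$ has probability at most $e^{-cn}$, so it is negligible even under $\mu$. We have $X_l=0$ and $\mathbb E(X_t-X_{t'})^2\le2|u_t-u_{t'}|$. The inequalities of Dudley and Borell give
$$\mathbb P\Big(\max_{|u_t-u_l|\le J}|X_t|>y\Big)\le Ce^{-cy^2/J}. \tag{3.18}$$

Fix a small $c'>0$, and apply (3.18) with $J,2J,4J,\ldots$. With probability at least $1-\varepsilon_J$, we get $|X_t|\le c'|u_t-u_l|$ whenever $|u_t-u_l|\ge J$. Since $0\le\rho_t\le1-c|s_t-s_l|$ and $g\sim L$, this proves (b).

On a bounded range of $u$, (3.13) shows that the covariance of $X$ differs from that of $W$ by $o(1)$. Fill the gaps between the times $u_t$ with independent Brownian bridges. Kolmogorov's criterion then gives weak convergence of $X$ to $W$, and hence a coupling. Expanding $g_t(a)^2$, with $\vartheta\to1$, proves (c).

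For (d), use (c) when $Z_l$ is bounded, and (3.7) when $Z_l$ is large. In the remaining case, write $g=\sqrt{L^2+2z}-y/L$ with $y$ large. The $\mu$-density of $y$ is at most $C_ze^{2y}$. To reach level $z$, the path needs $\max|X_t|\ge y/2$. By (3.18), the mass of such paths is the tail of a convergent integral. ∎

Let $\mathcal E$ be the event that the conclusions of Lemmas 3.3–3.6 hold. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, part (a) gives $\sigma(C_{j,l})=1-o(1)$ uniformly over the rows that are not bad. It also gives $p_l=1-o(1)$ at every fresh step whose row is not bad. Hence
$$\sum_{l<k}(1-p_l)=o(k). \tag{3.19}$$

**Lemma 3.8.** *(i) For $z\ge0$, $\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{\text{fresh }l:Y_l>z\}\big]\le Cke^{-z/2}$.*

*(ii) There is a constant $b_0$ such that, on $\mathcal E$, we have $\mathbb P(Y_l\le-b\mid\mathcal G_l)\le\exp(-ce^b)$ for all $l<k$ and all integers $b_0\le b\le B$.*

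*(iii) For fixed $z$, on $\mathcal E$ and uniformly in $l$,*
$$\mu(Z_l>z,\ \text{removed before step }l-JN)\le\varepsilon_J+o(1).$$

*Proof.* For (i), run the method with row $j$ deleted from every sample. Stop before (3.13) or the bound $s_l\le C$ first fails. This path is independent of $a_j$. On $\mathcal E$, it agrees with the true path until row $j$ is first selected. Apply Lemma 3.7(a) and sum over $j$.

By (3.8), part (ii) follows if $U_l(-b)\ge1.5e^b$ for $b_0\le b\le B$. We prove this by induction on $l$.

By the induction hypothesis, (3.9) and Lemma 3.3(i), any $\lceil N\rceil$ consecutive earlier steps remove mass at most
$$2\exp(-ce^b)+L^{-10} \tag{3.20}$$
at levels not exceeding $-b$. This bound holds for all integers $b\ge b_0$, since for $b>B$ we may use the estimate at $B$. Also, Lemma 3.3(ii) gives $u_l-u_t\ge(l-t)/(2N)$ when $l-t\ge N$.

The test rows with $-b<Z_l\le-b+2$ have mass at least $1.72e^b$. For a large constant $J$, mass at least $1.6e^b$ of them satisfies the conclusion of Lemma 3.7(b) with $J/2$ in place of $J$. The last $JN$ steps remove mass at most $J+1$ in all.

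Suppose that one of these test rows was removed between $qN$ and $(q+1)N$ steps ago, where $q\ge J$. Its removal level was then at most $-b_0-cq/4$. Summing (3.20) over the $O(L^2)$ values of $q$, we find that such test rows have total mass at most $1$. The required size of $J$ does not depend on $b_0$. Thus $U_l(-b)\ge1.6e^b-J-2$, and a large $b_0$ closes the induction.

For (iii), discard the test rows with $Z_l>z'$, which have mass at most $3e^{-z'}$. Apply Lemma 3.7(b) and the same summation to those with $z<Z_l\le z'$. Then let $J\to\infty$ and $z'\to\infty$, in that order. ∎

### 3.5. The limit equation

Fix a sequence of realizations in $\mathcal E$. Call a sequence of steps $l_0=l_0(n)$ *regular* if $l_0/N\to\infty$, $(k-l_0)/N\to\infty$, and for every fixed $J$,
$$\sum_{|l-l_0|\le JN}\Big(\Big|u_{l+1}-u_l-\frac1N\Big|+\frac{1-p_l}N\Big)\to0.$$
By (3.6), (3.12) and (3.19), the same sum over all $l<k$ is $o(k/N)$. We can therefore discard $o(k)$ steps so that every sequence of remaining steps is regular.

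Take a regular sequence. Along a subsequence, the measures that put mass $1/N$ at each point $((l-l_0)/N,Y_l)$ converge vaguely. The levels are tight on bounded time intervals. From below, this follows from Lemma 3.8(ii). From above, it follows from (3.9), Lemma 3.3(i) and Lemma 3.7(d). So the limit has the form $du\,\pi_u(dy)$, where each $\pi_u$ is a probability measure.

By Lemma 3.3(i), (3.9) and regularity, this is also the limit of the conditional laws of the $Y_l$, and of the $\mu$-law of the removal times and levels. Put
$$F(u,z)=\pi_u(z,\infty),\qquad P_vf(z)=\mathbb Ef\big(z+v/2+W(v)\big),$$
$$U(u,\cdot)=2e^{-z}-\int_0^\infty P_vF(u-v,\cdot)\,dv. \tag{3.21}$$

**Lemma 3.9.** *We have $U\ge0$. If $\kappa<\infty$, then $F=1-e^{-\kappa U}$ almost everywhere. If $\kappa=\infty$, then $F=1$ almost everywhere on $\{U>0\}$.*

*Proof.* Write $l(u)=l_0+\lfloor uN\rfloor$ and $Z(u)=Z_{l(u)}$. We first show that $U_{l(u)}(z)\to U(u,z)$.

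Fix $u'\le u''<u$ and a bounded interval $I$, and restrict to test rows with $w=Z(u'')\in I$. For each index $j$, removal before step $l(u')$ means that $Z_t>Y_t$ for some $t$ in a set of steps determined by $j$. By Lemma 3.8(iii), we may ignore the steps before $l(u''-J)$, at a cost of $\varepsilon_J+o(1)$. The event then reads
$$w>\min_t\big(Y_t-(Z_t-w)\big).$$

The right side is 1-Lipschitz in the path $Z_t-w$, and $w$ has a bounded $\mu$-density on $I$. So we may replace this path by the Brownian path of Lemma 3.7(c), with an error $o(1)$ that is uniform in $j$. The past and the future of the Brownian path are independent.

Take the difference of two such events. For the set $\mathcal D$ of test rows removed between times $u'$ and $u''$, and with $v=u-u''$, we obtain
$$\mu\big(\mathcal D,\ w\in I,\ Z(u)>z\big)=\int_{\mathcal D\cap\{w\in I\}}\mathbb P\big(w+W(v)-v/2>z\big)\,d\mu+o(1).$$

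Sum this identity over a fine partition of $[u-J,u-1/J]$. By Lemma 3.7(d), outside a set of arbitrarily small mass, $w$ is close to the removal level and lies in a sufficiently large $I$. Later removals have mass at most $1/J+o(1)$, and earlier ones are controlled by Lemma 3.8(iii). Refining the partition and then letting $J\to\infty$ gives
$$\mu\big(\text{removed before }l(u),\ Z(u)>z\big)\to\int_0^\infty P_vF(u-v,\cdot)(z)\,dv.$$
With (3.7), this proves that $U_{l(u)}(z)\to U(u,z)$. In particular $U\ge0$.

Now (3.8) gives the assertion for $\kappa=\infty$. For $\kappa<\infty$ it gives $F\ge1-e^{-\kappa U}$, and it remains to prove the reverse inequality.

The conditional probability of a repeat is at most $\mathbb E[1-p_l\mid\mathcal G_l]$, and the local average of this quantity tends to zero. The probability of sampling a row that is already bad is at most $\eta kL^{-10}\to0$. The other unused rows satisfy
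$$w_j(z)=(1+o(1))\,\sigma(C_{j,l}\cap\{Z_l>z\})=o(1).$$
By Jensen's inequality, the probability that none of them is sampled with level above $z$ is at least
$$\exp\Big(\eta\sum_j\log(1-w_j(z))\Big)\ge e^{-\kappa U_l(z)}-o(1),$$
where the sum runs over these rows. This proves the reverse inequality. ∎

**Lemma 3.10.** *For almost every $(u,z)$, we have $F(u,z)=F_\kappa(z)$.*

*Proof.* The Green function of Brownian motion with drift $1/2$ is $2\min(1,e^{y-z})$. So (3.4) says that $(U_\kappa,F_\kappa)$ is a stationary solution of (3.21). Put $V=U-U_\kappa$ and $G=F-F_\kappa$. Then
$$V(u,\cdot)=-\int_0^\infty P_vG(u-v,\cdot)\,dv,$$
and Lemma 3.9 gives $VG\ge0$ almost everywhere.

We use the norm $\|f\|_*=\int e^{z/2}|f(z)|\,dz$, for which $\|P_vf\|_*\le e^{-v/8}\|f\|_*$. Since $F$ is nonincreasing in $z$, we have $P_vF\ge cF$ for $v\le1$. As $U\ge0$, it follows that
$$\int_{u-1}^uF(v,z)\,dv\le\min(1,Ce^{-z}).$$
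The same bound holds for $F_\kappa$. Hence $\sup_u\|V(u,\cdot)\|_*<\infty$.

Let $X_t=z+t/2+W(t)$. By the Markov property, the process $V(u-t,X_t)$ has a version equal to a continuous martingale plus $\int_0^tG(u-v,X_v)\,dv$. Its drift has the same sign as the process itself. By Tanaka's formula, its absolute value is a submartingale. Therefore
$$|V(u,\cdot)|\le P_t|V(u-t,\cdot)|,\qquad \|V(u,\cdot)\|_*\le Ce^{-t/8}.$$
Letting $t\to\infty$ gives $V=0$ almost everywhere. The drift of a vanishing continuous semimartingale is zero, so $G=0$ almost everywhere. ∎

*Proof of Theorem 3.2.* By Lemma 3.10, along every regular sequence, the empirical distribution of the next $\lceil N\rceil$ levels converges to the law of $Y_\kappa$. Averaging over $l_0$, we find that the empirical distribution of $Y_0,\ldots,Y_{k-1}$ converges to this law in probability.

The means converge as well. The repeats are negligible by Lemma 3.6, and the upper tail at fresh steps is controlled by Lemma 3.8(i). The lower tail is controlled down to $-B$ by Lemmas 3.8(ii) and 3.3(i). The steps below $-B$ contribute at most $kL^{-8}$ to $\sum|Y_l|$. Thus
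$$\frac2k\sum_{l<k}Y_l\to-\Psi(\kappa)\quad\text{in probability}.$$

By (3.12), w.h.p. $\max_lg_l^2=o(n)$ and $\sum_lg_l^4/n\le C(kL^4+k^2B^2)/n=o(k)$. So (3.6) yields
$$ns_k=k\big(L^2-\Psi(\kappa)+o_P(1)\big).$$
For $\epsilon>0$, apply this with $T=\log(1/tol)$ and $k_\pm=\lceil nT/(L^2-\Psi(\kappa)\mp\epsilon)\rceil$. We get $s_{k_-}<T<s_{k_+}$ w.h.p. Since $s_l$ is nondecreasing, $k_-<\mathrm{IT}\le k_+$. This proves (3.5). ∎

## 4. The best choice of rows, and smaller tolerances

The greedy rule is optimal for one step. The next theorem shows that it is nearly optimal for the whole run, and that a sample of the critical size shares this property.

**Theorem 4.1.** *Suppose that Assumption A holds, and fix $tol\in(0,1)$. Let $d_*$ be the least size of a set $S$ for which some $\tilde{\mathbf x}\in\mathbf x_0+\operatorname{span}\{a_i:i\in S\}$ satisfies $\|\tilde{\mathbf x}-\mathbf x\|^2\le tol\,\|\mathbf x_0-\mathbf x\|^2$. Then, w.h.p.,*
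$$d_*=\frac{n\log(1/tol)}{L^2+O(1)}.$$
*Under the hypotheses of Theorem 3.2, w.h.p.,*
$$d_*\le\mathrm{IT}\le\Big(1+\frac C{\log(m/n)}\Big)d_*.$$

*Proof.* Put $T=\log(1/tol)$ and $k=\lceil nT/L^2\rceil$. Either $d_*>k$, or (3.11) gives $nT\le d_*L^2+Ck$. In both cases $d_*\ge(1-C/L^2)\,nT/L^2$. Clearly $d_*\le\mathrm{IT}$ for every $\eta$. Both assertions now follow from Theorem 3.2. ∎

**Remark 4.1.** The lower bound holds for every probability criterion, including those of [4, 5, 6, 8]. It also covers relaxation, momentum, and exact projection onto all previously selected equations. None of these can improve either of the two leading terms of $L^2$.

Theorem 3.2 concerns a fixed tolerance. Its leading term remains valid as a guarantee for every tolerance and every starting point.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.2, w.h.p. the matrix $A$ has the following property. For all $\mathbf x_0$ and all $l$,*
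$$\mathbb E\|\mathbf x_l-\mathbf x\|^2\le\Big(1-\frac{L^2-15\log L}n\Big)^l\|\mathbf x_0-\mathbf x\|^2,$$
*where the expectation is over the samples.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality [24]. It shows that, w.h.p., every half-space of $\sigma$-measure $p\ge C(n/m)\log(m/n)$ contains at least $mp/2$ of the rows $a_i$.

For a unit vector $v$, the half-space $\{a:\sqrt n\langle a,v\rangle>\sqrt{L^2-14\log L}\}$ has measure $(1+o(1))nL^3/m$, by (3.7). Each such half-space therefore contains at least $nL^3/3$ rows. A sample misses all of them with probability at most $e^{-\kappa_nL^7/3}$. Hence $\mathbb Eg_l^2\ge L^2-15\log L$ whatever the current error is. The result follows from $\|e_{l+1}\|^2=(1-g_l^2/n)\|e_l\|^2$. ∎

## 5. Comparison with numerical experiments

We have not run new experiments. Table 5.1 compares (3.5), with the $o_P(1)$ term dropped, with the counts reported in [8, Section 5.1]. These were obtained for Gaussian matrices with $m=300000$ and $tol=10^{-6}$. The sampled runs use $\eta=0.001$ and include the Z-test. Since $\kappa_n<0.025$ in all five cases, we evaluate $\Psi$ by the second formula in (3.3). No parameter is fitted.

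**Table 5.1.** Predicted and reported iteration counts.

| $n$ | 50 | 100 | 500 | 1000 | 5000 |
|---|---|---|---|---|---|
| $L^2$ | 25.25 | 23.67 | 19.93 | 18.29 | 14.34 |
| $\eta=1$, predicted | 27 | 58 | 347 | 755 | 4817 |
| $\eta=1$, reported | 32 | 116 | 748 | 638 | 4901 |
| $\eta=0.001$, predicted | 78 | 154 | 758 | 1501 | 7312 |
| $\eta=0.001$, reported | 51 | 178 | 823 | 1411 | 7396 |

For the largest system, both predictions are within two percent. The lower order terms matter here. For the greedy method, a gain of $2\log m$ would predict 2739 iterations, and a gain of $2\log(m/n)$ would predict 8436. The critical ratio $L^4/n$ is about $0.04$, which explains why $\eta=0.001$ costs about half as many iterations again.

The agreement is poorer for the smaller systems, and two greedy entries differ by a factor of about two. Theorem 3.2 gives no error bound at a fixed size, and the reported greedy counts are not monotone in $n$.

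## 6. Concluding remarks

We have determined the iteration counts of the greedy Kaczmarz method and its sampled version on tall Gaussian systems, including the constant term in the gain. Sampling works because the method creates a layer of about $n/L^4$ rows with nearly maximal residuals. This gives the critical sampling ratio $L^4/n$. At or above that ratio, the method uses almost the smallest possible number of rows.

The proof of (3.5) requires rotation invariant rows, $m/n\to\infty$, a fixed tolerance and $\kappa>0$. It does not cover bounded $m/n$, where we expect repeated rows to contribute at leading order.
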